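# A NECESSARY AND SUFFICIENT CONDITION FOR THE ROBUSTNESS OF THE WEIGHTED JACKKNIFE IN REGRESSION

Claude

*Autonomous unpublished manuscript*

Wu's weighted jackknife estimates the variance of the least squares estimator from all subsets of $r$ of the $n$ observations. For a linear model with $k$ regressors and uncorrelated heteroscedastic errors, we bound its bias by an explicit function of the leverages. The bound holds for every design and subset size, and there are designs that attain it. We then consider independent errors whose variances are bounded away from zero and whose squares are uniformly integrable. If $k\ge2$ or $r\to\infty$, the jackknife is consistent for all linear parameters and all such errors if and only if, for every $\varepsilon>0$, the observations with leverage above $\varepsilon r/n$ carry a vanishing fraction of $X^TX$, uniformly over directions. The number of regressors may grow with $n$. For $k\ge 2$ and leverages of order $k/n$, the condition reduces to $r/k\to\infty$.

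**Table of contents**

1. Introduction and summary
2. Review of past work
3. A decomposition of the subset estimator
4. Bias-robustness for an arbitrary subset size
5. The exact condition for consistency
6. Necessity of the leverage condition
7. Concluding remarks and further questions

## 1. Introduction and summary

Wu (1986) introduced a variance estimator $v_{J,r}$ that recomputes the least squares estimator (LSE) on each subset of size $r$ and weights the subset by the determinant of its $X^TX$ matrix. His robustness theorem (Theorem 5(ii)) concerns $r=n-1$. It gives a relative bias of order $1/n$ under heteroscedasticity when the largest leverage $h$ is of order $1/n$. Shao and Wu (1987) allowed $d=n-r$ deletions and obtained asymptotic unbiasedness and consistency when $dh\to0$. Since $h\ge k/n$, this requires $d/n\to0$. It excludes half-samples and the other large deletions that motivated a flexible subset size.

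This paper determines which subset sizes are valid for linear parameters.

In Section 4 we show that the bias, relative to $\max_i\sigma_i^2\,(X^TX)^{-1}$, is at most an explicit quantity $\Lambda$ that depends only on the design and on $r$ (Theorem 1). It satisfies
$$\Lambda\le\frac{(n-k+1)h-1}{r-k+(n-r)h}\le\frac{n-k+1}{r-k+1}\,h .$$
The only assumption on the design is full rank. Under Wu's assumption $h=O(1/n)$, the bound is $O(1/r)$ for every $r$.

The main result is Theorem 3 in Section 5. For independent errors with variances bounded away from zero and uniformly integrable squares, $\Lambda\to0$ is *necessary and sufficient* for consistency over all linear parameters and all such errors. When $h\to0$, it is also necessary and sufficient for asymptotic unbiasedness. There is no restriction on the growth of $k$. In particular, $dh\to0$ can be replaced by $nh/r\to0$, and half-samples are valid whenever the delete-one jackknife is.

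Necessity is the harder part and occupies Section 6. The bias can be exponentially smaller than $\Lambda$, so the bound of Theorem 1 cannot simply be reversed.

## 2. Review of past work

Let $y=X\beta+e$, where $X=[x_1,\dots,x_n]^T$ is deterministic of rank $k<n$, $Ee=0$ and $\operatorname{Var}(e)=\operatorname{diag}(\sigma_i^2)$. Our results are invariant under reparametrization, so we assume throughout that
$$X^TX=I .$$
Write $h_{ij}=x_i^Tx_j$, $h_i=h_{ii}$ and $h=\max_i h_i$. For a set $S$ of observations put $M_S=\sum_{i\in S}x_ix_i^T$. The variance of the LSE $\hat\beta$ is $V=\sum\sigma_i^2x_ix_i^T$. We use $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$ for the Euclidean, spectral and Frobenius norms, and $\preceq$ for the nonnegative definite order.

For $k\le r<n$ put
$$N=n-k,\qquad d=n-r,\qquad m=r-k+1,\qquad p=\frac dN,\qquad \rho=\frac m{N+1}.$$
Then $m+d=N+1$, $m/d=\rho/(1-\rho)$ and $1-p=(m-1)/N\le\rho\le r/n$.

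Let $*$ denote the drawing of a subset $s$ of size $r$ with probability proportional to $\det M_s$, and let $\hat\beta_s$ be the LSE based on $s$. The weighted jackknife is
$$v_{J,r}=\frac md\,E_*(\hat\beta_s-\hat\beta)(\hat\beta_s-\hat\beta)^T.\tag{2.1}$$
Wu assumes that every $M_s$ is nonsingular. We also allow singular subsets, which receive weight zero. His modified estimator $v'_{J,k}$ treats them differently and is not considered here.

Hinkley (1977) recognized that a weighted delete-one jackknife is robust against heteroscedasticity. Chesher and Jewitt (1987) bounded the bias of sandwich estimators in terms of $h$. The closest work to ours is that of Shao and Wu (1987) and Shao (1988). Besides the sufficient condition quoted above, Shao and Wu gave a necessary and sufficient condition for two other estimators, the unweighted and Hinkley's delete-one jackknives. Both papers also treat nonlinear parameters.

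The plan $*$ is now known as volume sampling (Avron and Boutsidis (2013); Dereziński and Warmuth (2018)). For a fixed response, Rhee, Byun and Seo (2026) found a sharp upper bound for $\operatorname{Var}_*(\hat\beta_s)$ in terms of the residual sum of squares. For $h<1$ and $r>k$ they also proved $v_{J,r}\succeq(m/N)v_{J,n-1}$. For half-samples this loses a factor of two, and their bounds do not decide consistency.

We use three known facts.

(F1) *Representation* (Wu (1986), Theorem 1). For every full-rank design and every response, $E_*\hat\beta_s=\hat\beta$.

(F2) *Binet–Cauchy identities* (Wu (1986), Lemmas 1 and 2). If $\#S\le d$, then, summing over subsets of size $r$,
$$\sum_{s\cap S=\emptyset}\det M_s=\binom{N-\#S}{m-1}\det(I-M_S),\tag{2.2}$$
$$\sum_{s\cap S=\emptyset}\operatorname{adj}M_s=\binom{N+1-\#S}{m}\operatorname{adj}(I-M_S).\tag{2.3}$$
The adjoint of a nonnegative definite matrix is nonnegative definite. Since (2.3) is an expansion in minors of order $k-1$, it also holds for subsets of size $k-1$, with $m=0$.

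(F3) *Negative dependence.* The law of $s$ is strongly Rayleigh (Li, Jegelka and Sra (2017)). Consequently its inclusion indicators have nonpositive pairwise covariances, and this remains true after conditioning on the inclusion of a given observation (Borcea, Brändén and Liggett (2009)).

## 3. A decomposition of the subset estimator

Let $\chi_i$ be the indicator of $i\in s$. Put $\pi_i=E_*\chi_i$ and, for $i\ne j$, $\gamma_{ij}=-\operatorname{Cov}_*(\chi_i,\chi_j)$. Define
$$u_j=\chi_jM_s^{-1}x_j,\qquad B_j=\frac md\operatorname{Var}_*(u_j).$$
By (F1), $E_*u_j=x_j$. Since $\hat\beta_s-\hat\beta=\sum(u_j-x_j)e_j$, we have $Ev_{J,r}=\sum\sigma_j^2B_j$. Whenever a vector $c$ is under discussion, we write
$$a_j=c^Tx_j,\qquad b_j=c^TB_jc .$$
Thus $\sum a_j^2=|c|^2$ and
$$c^T(Ev_{J,r}-V)c=\sum_j\sigma_j^2(b_j-a_j^2).\tag{3.1}$$

The leverages enter through the increasing function
$$\ell(t)=\frac{(N+1)t-1}{m-1+dt}=1-\frac{m(1-t)}{m-1+dt},\qquad 0<t\le1 .$$
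Put $\ell_i=\ell(h_i)$ and $\ell_i^+=\max(\ell_i,0)$. If $t=\tau\rho$ with $\tau\le1$, the numerator of $\ell(t)$ is $m\tau-1\le(m-1)\tau$. Hence
$$\ell_i^+\le\min(1,h_i/\rho).\tag{3.2}$$
Rows with $x_i=0$ have $u_i=0$. They are omitted from all expressions involving $\ell_i$, $1/h_i$ or $1/\pi_i$.

**LEMMA 1.** (i) *$\pi_i=(m-1+dh_i)/N$, and $\max(h_i,1-p)\le\pi_i\le h_i+\rho$.*

(ii) *$\gamma_{ij}\ge0$ and $\sum_{i\ne j}\gamma_{ij}=\pi_j(1-\pi_j)$. If $m\ge2$, then $\gamma_{ij}\le\pi_i\pi_j/(m-1)+\pi_ih_j$.*

(iii) *For real $t_i$, $\operatorname{Var}_*(\sum_{i\ne j}t_i\chi_i\mid\chi_j=1)\le2\sum_{i\ne j}t_i^2\pi_i$.*

PROOF. By (2.2), $1-\pi_i=p(1-h_i)$, which gives (i).

The first two claims of (ii) follow from (F3) and $\sum\chi_i=r$. For $m\ge2$, (2.2) shows that $i$ and $j$ are both deleted with probability $p_2\{(1-h_i)(1-h_j)-h_{ij}^2\}$, where $p_2=d(d-1)/\{N(N-1)\}$. This is also true for $d=1$. Hence $\gamma_{ij}\le p^2-p_2+h_{ij}^2$. Now $h_{ij}^2\le h_ih_j\le\pi_ih_j$, and $d\le N-1$ gives
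$$p^2-p_2=\frac{p(1-p)}{N-1}\le\frac{(1-p)^2}{m-1}\le\frac{\pi_i\pi_j}{m-1}.$$

Given $\chi_j=1$, the other indicators have constant sum and covariances $-\gamma'_{il}\le0$. The variance in (iii) therefore equals
$$\sum_{i<l}\gamma'_{il}(t_i-t_l)^2\le2\sum_i t_i^2\operatorname{Var}_*(\chi_i\mid\chi_j=1).$$
Each variance on the right is at most $E_*(\chi_i\mid\chi_j=1)\le\pi_i$. □

We split $u_j$ into the Horvitz–Thompson (1952) weight and a remainder,
$$u_j=\frac{\chi_j}{\pi_j}x_j+D_j.\tag{3.3}$$
The next lemma bounds the remainder from below by correlating it with the other indicators. The conditional means given a deletion that appear in its proof were also used by Rhee, Byun and Seo (2026).

**LEMMA 2.** *Let $\xi_{ij}=ph_{ij}x_i-\gamma_{ij}x_j/\pi_j$. For every $c$,*
$$b_j-(1-\ell_j)a_j^2=\frac mdE_*(c^TD_j)^2\ge\frac m{2d\pi_j}\sum_{i\ne j}\frac{(c^T\xi_{ij})^2}{\pi_i}.\tag{3.4}$$

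PROOF. $D_j$ has mean zero and vanishes when $\chi_j=0$, so the two terms of (3.3) are uncorrelated. By Lemma 1(i), $m(1-\pi_j)/(d\pi_j)=1-\ell_j$. This proves the equality.

Let $i\ne j$ and $h_i<1$. Given $\chi_i=0$, the subset is drawn by the same plan from the design without $x_i$. By (F1),
$$E_*(u_j\mid\chi_i=0)=(I-x_ix_i^T)^{-1}x_j=x_j+\frac{h_{ij}}{1-h_i}x_i .$$
Hence $\operatorname{Cov}_*(u_j,\chi_i)=-ph_{ij}x_i$. If $h_i=1$, both sides of this identity are zero. It follows that $E_*(D_j\chi_i)=-\xi_{ij}$.

Let $Q$ be the sum in (3.4), and put $U=\sum_{i\ne j}(c^T\xi_{ij})\chi_i/\pi_i$. Given $\chi_j=1$, the variable $c^TD_j$ has mean zero, variance $E_*(c^TD_j)^2/\pi_j$, and covariance $-Q/\pi_j$ with $U$. The conditional variance of $U$ is at most $2Q$ by Lemma 1(iii). The Cauchy–Schwarz inequality gives $E_*(c^TD_j)^2\ge Q/(2\pi_j)$. □

We also need three upper bounds. The first is equivalent to an inverse moment inequality of Dereziński and Warmuth (2018). The second also follows from Theorem 2.2 of Rhee, Byun and Seo (2026).

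**LEMMA 3.** (i) *$\sum B_j\preceq I$, with equality if every $M_s$ is nonsingular.*

(ii) *$B_j\preceq(m/d)I$.*

(iii) *If $|c|=1$ and $\tau=\sum_{j\in S}(h_j-a_j^2)\le1$, then*
$$(1-\rho)\sum_{j\in S}b_j\le1-(1-\tau)\Big(1-\frac{\#S}d\Big)_+^m .$$

PROOF. (i) We have $\sum u_ju_j^T=M_s^{-1}$. By (F2) with $S=\emptyset$, $E_*M_s^{-1}\preceq\rho^{-1}I$, with equality if no subset is singular. Finally $(m/d)(\rho^{-1}-1)=1$.

(ii) Let $j\in s$, $\det M_s>0$, $s'=s\setminus\{j\}$ and $R=\operatorname{adj}M_{s'}$. Then $\det M_s=\det M_{s'}+x_j^TRx_j$ and $u_j=Rx_j/\det M_s$. By the Cauchy–Schwarz inequality, $(\det M_s)u_ju_j^T\preceq R$. Sum over $s'$, using (2.3) for size $r-1$, and divide by $\binom N{m-1}$. This gives $E_*u_ju_j^T\preceq\operatorname{adj}(I-x_jx_j^T)\preceq I$.

(iii) The sum $\sum_{j\in S}(c^Tu_j)^2$ is at most $c^TM_s^{-1}c$, and it vanishes if $s$ misses $S$. Hence
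$$(1-\rho)\sum_{j\in S}b_j\le\binom{N+1}m^{-1}\sum_{s\cap S\ne\emptyset}c^T(\operatorname{adj}M_s)c .$$
The right side is at most 1, which settles the case $\#S\ge d$. Otherwise, by (2.3), it equals
$$1-c^T\operatorname{adj}(I-M_S)c\,\prod_{i=0}^{m-1}\Big(1-\frac{\#S}{N+1-i}\Big).$$
The product is at least $(1-\#S/d)^m$. The factor before it is the determinant of the compression of $I-M_S$ to $c^\perp$. The compression of $M_S$ has eigenvalues in $[0,1]$ with sum $\tau$, so this determinant is at least $1-\tau$. □

## 4. Bias-robustness for an arbitrary subset size

Define the maximal bias and the leverage index by
$$\Delta=\max_{0\le\sigma_i^2\le1}\|Ev_{J,r}-V\|,\qquad \Lambda=\Big\|\sum_i\ell_i^+x_ix_i^T\Big\| .$$
In a general parametrization, $\Lambda$ is the largest eigenvalue of $(X^TX)^{-1}\sum\ell_i^+x_ix_i^T$. It is nonincreasing in $r$ and can be computed without resampling.

**THEOREM 1.** *Let $k\le r<n$, and let the errors be uncorrelated with arbitrary finite variances.*

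(i) *$Ev_{J,r}\succeq\sum(1-\ell_i)\sigma_i^2x_ix_i^T\succeq\{1-\ell(h)\}V$.*

(ii) *For every $c$,*
$$|c^T(Ev_{J,r}-V)c|\le\max_i\sigma_i^2\,\sum_j\ell_j^+a_j^2 .\tag{4.1}$$
*If every $M_s$ is nonsingular, $\max\sigma_i^2$ may be replaced by $\max\sigma_i^2-\min\sigma_i^2$. In all cases,*
$$\Delta\le\Lambda\le\ell(h)\le h/\rho.\tag{4.2}$$

(iii) *For $k=1$, every $n$ and $r$, and every $h\in[1/n,1)$, there is a design with $\Delta=\Lambda$. For this design there are variances, not all zero, that give equality throughout* (i).

PROOF. Lemma 2 gives $b_j\ge(1-\ell_j)a_j^2$, which proves (i). Together with $\sum b_j\le\sum a_j^2$ from Lemma 3(i), it also gives
$$\sum(b_j-a_j^2)_+\le\sum(a_j^2-b_j)_+\le\sum\ell_j^+a_j^2 .\tag{4.3}$$
Now (4.1) follows from (3.1). If no subset is singular, then $\sum(b_j-a_j^2)=0$, and $\min\sigma_i^2$ can be subtracted from each variance in (3.1). Since $(N+1)h\ge(n-k+1)k/n\ge1$, we have $\ell(h)\ge0$. Thus (4.2) follows from (3.2) and the monotonicity of $\ell$.

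For (iii), take $x_1=h^{1/2}$ and $x_2=\dots=x_n=\{(1-h)/(n-1)\}^{1/2}$. Then $u_1$ is constant on $\{\chi_1=1\}$, so $D_1=0$ and $B_1=\{1-\ell(h)\}h$. Also $\ell_j\le0$ for $j\ge2$, so $\Lambda=h\ell(h)$. The variances $(1,0,\dots,0)$ give both assertions. □

Part (ii) contains Wu's Theorem 3, on exact unbiasedness for equal variances. If $h\le C/n$ and the ratios of the variances are bounded, it gives a relative bias $O(1/r)$. The rate $O(1/n)$ of his Theorem 5(ii) therefore holds whenever $r/n$ is bounded away from zero. Part (i) limits the downward bias without any bound on the ratios of the variances.

For later use, (3.1) and (4.3) imply
$$\sum_j(a_j^2-b_j)_+\le\Delta|c|^2,\qquad\sum_j|b_j-a_j^2|\le2\Delta|c|^2 .\tag{4.4}$$

## 5. The exact condition for consistency

We first show that $\Lambda$ controls the estimator itself as well as its mean.

**THEOREM 2.** *If the errors are independent with finite variances, then for every unit vector $c$,*
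$$E\Big|c^Tv_{J,r}c-\sum_ja_j^2e_j^2\Big|\le6\,(h+\Lambda)^{1/2}\max_i\sigma_i^2 .$$

PROOF. We may assume $\max\sigma_i^2=1$. Put $q_j=(1-\ell_j)a_j^2\ge0$. Since $\sum q_j\le\sum b_j\le1$, we have $\sum(q_j-a_j^2)_+\le\sum(a_j^2-q_j)_+\le\Lambda$. Hence
$$\sum|q_j-a_j^2|\le2\Lambda,\qquad\sum q_j^2\le\max q_j\le h+\Lambda .\tag{5.1}$$

By (3.3), $(m/d)^{1/2}c^T(\hat\beta_s-\hat\beta)=U+R$, where
$$U=\Big(\frac md\Big)^{1/2}\sum a_j\Big(\frac{\chi_j}{\pi_j}-1\Big)e_j,\qquad R=\Big(\frac md\Big)^{1/2}\sum(c^TD_j)e_j .$$
Both $EE_*U^2$ and $EE_*(U+R)^2$ are at most 1. By Lemma 2, $EE_*R^2\le\sum(b_j-q_j)\le\sum\ell_ja_j^2\le\Lambda$. The Cauchy–Schwarz inequality gives
$$E|c^Tv_{J,r}c-E_*U^2|\le2\Lambda^{1/2}.$$

The diagonal part of the quadratic form $E_*U^2$ is $\sum q_je_j^2$. By (5.1), it is within $2\Lambda$ of $\sum a_j^2e_j^2$ in $L^1$.

Let $\kappa_{ij}$ be the correlation of $\chi_i$ and $\chi_j$, taken to be zero if either is constant. For nonconstant $\chi_i$, Lemma 1(ii) gives $\kappa_{ij}^2\le\gamma_{ij}/\operatorname{Var}_*\chi_i$, so $\sum_{j\ne i}\kappa_{ij}^2\le1$. By independence, the off-diagonal part of $E_*U^2$ has second moment at most
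$$2\sum_{i\ne j}\kappa_{ij}^2q_iq_j\le2\sum q_i^2\le2(h+\Lambda).$$
Adding the three bounds and using $\Lambda\le1$ completes the proof. □

Now let $n\to\infty$, with $X$, $k$ and $r$ depending on $n$ in any way subject to $k\le r<n$. We consider triangular arrays of errors satisfying the following assumption.

(E) For each $n$ the errors are independent with mean zero. Over the whole array, their variances are bounded away from zero and their squares are uniformly integrable.

Call $v_{J,r}$ *consistent* if $c^Tv_{J,r}c/c^TVc\to1$ in probability for every array satisfying (E) and every deterministic sequence $c=c_n\ne0$. Call it *asymptotically unbiased* if the expectation of this ratio tends to 1 in all these cases.

**THEOREM 3.** *The following are equivalent.*

(a) *$\Lambda\to0$.*

(b) *$v_{J,r}$ is consistent.*

(c) *$h\to0$ and $v_{J,r}$ is asymptotically unbiased.*

*If $k\ge2$ for all $n$, or if $r\to\infty$, they are also equivalent to*

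(d) *for every $\varepsilon>0$,*
$$\Big\|\sum_{i:\,h_i>\varepsilon r/n}x_ix_i^T\Big\|\to0 .$$

Condition (d) is a matrix analog of the Lindeberg condition for simple random sampling (Hájek (1960)). The proviso before it is needed because, for the sample mean, $\Lambda=0$ for every $r$.

**COROLLARY 1.** (i) *If $nh/r\to0$, then $v_{J,r}$ is consistent.*

(ii) *If $\liminf r/n>0$, then $v_{J,r}$ is consistent if and only if $h\to0$.*

(iii) *If $k\ge2$ and $h=O(k/n)$, then $v_{J,r}$ is consistent if and only if $r/k\to\infty$.*

The deepest step in Theorem 3 is the following converse to (4.2), which is proved in Section 6.

**THEOREM 4.** *If $h\to0$ and $\Delta\to0$, then $\Lambda\to0$.*

Here and in Section 6 we write
$$A(\varepsilon)=\{i:h_i>\varepsilon\rho\}.$$

PROOF OF THEOREM 3. *(a) implies (b).* The denominator of $\ell(h)$ is at most $N$, and $1-h\le N/n$. Hence $\ell(h)\ge h-1/n$ and $\Lambda\ge h(h-1/n)$. Thus $h\to0$.

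For unit $c$, truncating the squared errors at a level $C$ gives
$$E\Big|\sum a_j^2(e_j^2-\sigma_j^2)\Big|\le Ch^{1/2}+2\sup_jE\,e_j^21\{e_j^2>C\}.$$
By (E), the left side tends to zero. The variances are bounded above and $c^TVc$ is bounded away from zero, so Theorem 2 gives (b).

*(b) implies (c).* Let $h_i=h$ and $c=x_i/h^{1/2}$. Compare standard normal errors with the normal errors obtained by changing $\sigma_i^2$ to 2. The values of $c^TVc$ are $1$ and $1+h$. The density of the first law is at most $\sqrt2$ times that of the second. So under the first law, both $c^Tv_{J,r}c-1$ and $c^Tv_{J,r}c-1-h$ tend to zero in probability. Hence $h\to0$.

The bias depends only on the variances, so it suffices to prove asymptotic unbiasedness for normal errors. Then $c^Tv_{J,r}c/c^TVc$ is a nonnegative quadratic form in $e$, with bounded mean by Lemma 3(i). Its second moment is at most three times its squared mean. It is therefore uniformly integrable, and its mean tends to 1.

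*(c) implies (a).* The bias is linear in the variances. Its value at $(\sigma_i^2)\in[0,1]^n$ is the difference of its values at $(1+\sigma_i^2)$ and at $(1,\dots,1)$. Choosing $c$ and $(\sigma_i^2)$ to attain $\Delta$ shows that $\Delta\to0$. Now apply Theorem 4.

*(d) implies (a).* Taking traces gives $k\le\varepsilon r+o(k)$ for every $\varepsilon$, so
$$k/r\to0 .\tag{5.2}$$
Hence $\rho\ge r/(2n)$ eventually, and (3.2) gives $\Lambda\le2\varepsilon+o(1)$.

*(a) implies (d).* If $\varepsilon m>1$, the monotonicity of $\ell$ and the inequality $d\rho\le m$ give
$$\|M_{A(\varepsilon)}\|\le\frac{m-1+\varepsilon m}{\varepsilon m-1}\,\Lambda .\tag{5.3}$$
Suppose $m$ is constant along a subsequence. Taking $\varepsilon=3/(2m)$ and then traces, we get $k\le3n/\{2(N+1)\}+o(k)$. Since $k/n\le h\to0$, this forces $k=1$ and $r=m$ eventually, which is excluded. So $m\to\infty$, and (d) follows from (5.3) and $\rho\le r/n$. □

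PROOF OF COROLLARY 1. If $nh/r\to0$, then $r\to\infty$ because $nh\ge1$, and the sum in (d) is eventually empty. This proves (i), and with it sufficiency in (ii) and (iii). Necessity follows from (c) and from (5.2), respectively. □

## 6. Necessity of the leverage condition

The proof of Theorem 4 has three parts. First, a small bias forces rows with large $h_{ij}^2$ to be nearly parallel on average, after any linear transformation (Lemma 4). Second, if $\Lambda$ stays away from zero, this produces a group of nearly parallel rows that carries almost all the information in one direction (Lemmas 5 and 6). Third, Lemma 3(iii) shows that the jackknife gives such a group too little weight.

### 6.1. A geometric consequence of small bias

**LEMMA 4.** *There is an absolute constant $K$ such that, for every matrix $W$ with $k$ columns, the vectors $z_j=Wx_j$ satisfy*
$$\sum_j\Big(|z_j|^2-\frac md\|W\|^2\Big)_++\frac{md}{2N^2}\sum_{i,j}\frac{h_{ij}^2}{\pi_i\pi_j}\operatorname{dist}^2(z_i,\mathbb Rz_j)\le K\Delta\|W\|_F^2 .\tag{6.1}$$

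PROOF. Let $g$ be a standard normal vector and put $c=W^Tg$. By (4.4), $\sum_jE_g|b_j-a_j^2|\le2\Delta\|W\|_F^2$.

Fix $j$ with $z_j\ne0$, and put $\hat z=z_j/|z_j|$ and $g_0=\hat z^Tg$. Then
$$E_g(b_j-a_j^2\mid g_0)=\alpha g_0^2+\alpha',$$
where $\alpha=\hat z^TWB_jW^T\hat z-|z_j|^2$ and $\alpha'$ is the trace of the compression of $WB_jW^T$ to $z_j^\perp$. The map $(\alpha,\alpha')\mapsto E|\alpha g_0^2+\alpha'|$ is a norm on $\mathbb R^2$. By Jensen's inequality there is therefore an absolute $K\ge2$ such that
$$|\alpha|+|\alpha'|\le\tfrac12K\,E_g|b_j-a_j^2| .$$
If $z_j=0$, the same holds with $\alpha=0$.

By Lemma 3(ii), $|\alpha|\ge(|z_j|^2-(m/d)\|W\|^2)_+$. To bound $\alpha'$, apply (3.4) to $W^Tf$, where $f$ runs through an orthonormal basis of $z_j^\perp$. For these vectors $f^TWx_j=0$ and $f^TW\xi_{ij}=ph_{ij}f^Tz_i$. Summing over $f$ gives
$$\alpha'\ge\frac{mp^2}{2d\pi_j}\sum_i\frac{h_{ij}^2}{\pi_i}\operatorname{dist}^2(z_i,\mathbb Rz_j).$$
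Summing over $j$ proves (6.1). □

Lemma 4 also shows that the order of the bound (4.2) is correct for many balanced designs. Suppose all leverages equal $k/n$, so that $\pi_i=r/n$, and let $2k\le r\le n/2$. Taking $W=I$ gives
$$\frac{\nu}{8K}\,\frac kr\le\Delta\le\frac{2k}r,\qquad\nu=\frac1k\sum_{i,j}h_{ij}^2\sin^2\angle(x_i,x_j).$$
For example, $\nu=1/4$ when $x_i\propto(\cos(2\pi i/n),\sin(2\pi i/n))^T$ with $n\ge5$, and for block diagonal copies of this design.

### 6.2. Finding a set of bounded total leverage

In this subsection we assume that $\rho\to0$ and $\Delta\to0$. Sets and vectors may depend on $n$, while $\varepsilon$, $L$ and $t$ are fixed.

**LEMMA 5.** *Let $\varepsilon,L>0$ and $0<t<1$. Let $A\subset A(\varepsilon)$, let $J$ be the complement of $A(L)$, and let $|c|=1$. If*
$$\liminf\sum_{i\in A}a_i^2\,\frac{x_i^TM_Jx_i}{h_i}>2t-t^2,\tag{6.2}$$
*then there are sets $S\subset A$ with*
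$$\operatorname{tr}M_S\le1/t,\qquad\liminf\|M_S\|\ge t^3 .\tag{6.3}$$

PROOF. Put $\delta=2t-t^2$, and discard from $A$ the indices with $a_i=0$. Define the matrix
$$F_{lj}=a_lh_{lj}/h_l^{1/2},\qquad l\in A,\quad1\le j\le n,$$
with columns $F_j$. The sum in (6.2) equals $\sum_{j\in J}|F_j|^2$.

*Step 1: choice of a column.* Let $W$ have the rows $c^T$ and $a_lx_l^T/h_l^{1/2}$, $l\in A$. Then $\|W\|_F^2\le2$ and $z_j=(a_j,F_j)$. For $i\in A$ put $\theta_{ij}=\operatorname{dist}^2(z_i,\mathbb Rz_j)/|z_i|^2$.

For $i\in A$ and $j\in J$, Lemma 1(i) gives $\pi_i\pi_j\le(1+1/\varepsilon)(L+1)h_i\rho$. Also $|z_i|^2\ge a_i^2$ and $md/N^2\ge\rho(1-\rho)$. Hence (6.1) yields
$$\sum_{j\in J}\sum_{i\in A}F_{ij}^2\theta_{ij}\to0 .$$
The columns with $|F_j|^2\le\delta a_j^2$ contribute at most $\delta$ to $\sum_{j\in J}|F_j|^2$. By (6.2), the contribution of the remaining columns is bounded away from zero. So for large $n$ there are $j\in J$ and positive numbers $\eta\to0$ with
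$$|F_j|^2>\delta a_j^2,\qquad\sum_{i\in A}F_{ij}^2\theta_{ij}\le\eta^2|F_j|^2 .$$
Fix this $j$. Put $f=F_j/|F_j|$ and $T=\{i\in A:\theta_{ij}\le\eta\}$. Then $\sum_{i\in T}f_i^2\ge1-\eta$.

*Step 2: a block that is nearly of rank one.* For $i\in T$, write the projection of $z_i$ on $\mathbb Rz_j$ as $\lambda_iz_j/|F_j|$. Since $|z_j|^2\le(1+1/\delta)|F_j|^2$, the distance from $z_i$ to this projection is $o(|\lambda_i|)$, uniformly in $i\in T$. Looking at the two components of $z_i$ separately, we obtain
$$|F_i-\lambda_if|=o(|\lambda_i|),\qquad\lambda_i^2\ge(\delta-o(1))a_i^2 .\tag{6.4}$$

Let $F^0$ be the $T\times T$ block of $F$, let $f^0$ be the restriction of $f$ to $T$, and put $\lambda=(\lambda_i)_{i\in T}$. Then
$$\|F^0-f^0\lambda^T\|_F=o(|\lambda|),\qquad|f^0|\to1 .\tag{6.5}$$
Row $l$ of $F^0$ is $a_lg_l^T$, where $g_l=(h_{li}/h_l^{1/2})_{i\in T}$. We have $|g_l|\le1$ because $\sum_ih_{li}^2=h_l$. With $\mu=\sum_{l\in T}a_l^2>0$, it follows that $\|F^0\|_F^2\le\mu$. By (6.4) and (6.5),
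$$(\delta-o(1))\mu\le|\lambda|^2\le(1+o(1))\mu .\tag{6.6}$$

Put $\omega=\lambda/|\lambda|$ and $\zeta_l=g_l^T\omega\in[-1,1]$. Apply (6.5) to $F^0\omega$ and to $F^0(I-\omega\omega^T)$. With (6.6), this gives
$$\sum_{l\in T}a_l^2\zeta_l^2\ge(\delta-o(1))\mu,\qquad\sum_{l\in T}a_l^2|g_l-\zeta_l\omega|^2=o(\mu).\tag{6.7}$$

*Step 3: the set $S$.* Let $S=\{l\in T:\zeta_l^2\ge t\}$. The vector $\bar x=\sum_{i\in T}\omega_ix_i$ has norm at most 1, and $\zeta_l=x_l^T\bar x/h_l^{1/2}$. Therefore
$$t\operatorname{tr}M_S\le\sum_l(x_l^T\bar x)^2\le1 .$$

Since $(\delta-t)/(1-t)=t$, the first part of (6.7) gives $\sum_{l\in S}a_l^2\ge(t-o(1))\mu$. By the second part, some $l\in S$ has $|g_l-\zeta_l\omega|=o(1)$. By (6.4) and (6.6), $\sum_{i\in S}\omega_i^2\ge\delta t-o(1)$. For this $l$,
$$\|M_S\|\ge\frac{x_l^TM_Sx_l}{h_l}=\sum_{i\in S}g_{li}^2\ge\zeta_l^2\sum_{i\in S}\omega_i^2-o(1)\ge\delta t^2-o(1).$$
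As $\delta\ge t$, this proves (6.3). □

The next lemma removes the set $J$ from the hypothesis.

**LEMMA 6.** (i) *For every $\alpha\in(0,1/2]$ there is an $L$ with $\limsup\|M_{A(L)}\|\le\alpha$.*

(ii) *If $0<t<1$, $A\subset A(\varepsilon)$ and $\liminf\|M_A\|>2t-t^2$, then there are sets $S\subset A$ satisfying* (6.3).

PROOF. (i) Take $t=\alpha/8$, $L>2/t^4$ and $A=A(L)$. In particular $L\ge8$. Suppose that $\|M_A\|>\alpha$ along a subsequence. Let $P$ be the projection on the span of the eigenvectors of $M_A$ with eigenvalue above $\alpha$, and let $q\ge1$ be its rank. Then $\sum_{i\in A}|Px_i|^2\ge\alpha q$.

Eventually $m/d\le2\rho$. By (6.1) with $W=P$, the indices with $|Px_i|^2>4\rho$ contribute at most $2K\Delta q$ to this sum. Every other $i\in A$ has $|Px_i|^2\le h_i/2$. With $J$ the complement of $A$, these indices satisfy
$$x_i^TM_Jx_i=x_i^T(I-M_A)x_i\ge(1-\alpha)|(I-P)x_i|^2\ge h_i/4 .$$
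Consequently
$$\sum_{i\in A}|Px_i|^2\,\frac{x_i^TM_Jx_i}{h_i}\ge\frac{q(\alpha-2K\Delta)}4 .$$
Since $\alpha/4>2t-t^2$, some member $c$ of an orthonormal basis of the range of $P$ satisfies (6.2).

Lemma 5 now gives $S\subset A(L)$ satisfying (6.3), and so $\#S\le1/(tL\rho)$. Apply (4.4) and Lemma 3(ii) to a leading unit eigenvector of $M_S$. This gives
$$\|M_S\|\le\Delta+\sum_{j\in S}b_j\le\Delta+2\rho\,\#S\le\Delta+\frac2{tL}.$$
Thus $t^3\le2/(tL)$, contrary to the choice of $L$.

(ii) Choose $\alpha$ so small that $(1-2\alpha)\liminf\|M_A\|>2t-t^2$, and take $L$ from (i). The complement $J$ of $A(L)$ eventually satisfies $M_J\succeq(1-2\alpha)I$. Hence (6.2) holds for a leading unit eigenvector of $M_A$. □

### 6.3. Completion of the proof

PROOF OF THEOREM 4. Suppose that $\Lambda\ge2\delta>0$ along a subsequence. Since $\Lambda\le h/\rho$ and $h\to0$, we have $\rho\to0$ and $p\to1$ along it. So Section 6.2 applies.

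Let $S$ satisfy (6.3), with $t$ so close to 1 that $1/t-t^3<1$. For a leading unit eigenvector of $M_S$, (4.4) gives $\sum_{j\in S}b_j\ge t^3-o(1)$. The number $\tau$ in Lemma 3(iii) is at most $1/t-t^3+o(1)$. That lemma therefore yields
$$\limsup\Big(1-\frac{\#S}d\Big)_+^m\le\psi(t),\qquad\psi(t)=\frac{1-t^3}{1+t^3-1/t}.\tag{6.8}$$
Note that $\psi(t)\to0$ as $t\uparrow1$. Passing to a further subsequence, we may assume that either $m\to\infty$ or $m$ is constant.

*Case 1: $m\to\infty$.* We first find a fixed $\varepsilon>0$ with $\|M_{A(\varepsilon)}\|\to1$.

By (3.2), $\|M_{A(\delta)}\|\ge\Lambda-\delta\ge\delta$. Lemma 6(ii) with $t=\delta/2$ gives $S\subset A(\delta)$ such that $\|M_S\|$ is bounded away from zero and $\sum_{i\in S}\pi_i\le(1+1/\delta)\operatorname{tr}M_S$ is bounded. By the Cauchy–Schwarz inequality there is a constant $\lambda_0\in(0,1]$ such that, for large $n$,
$$\lambda:=\max_{|c|=1}\sum_i\frac{a_i^4}{\pi_i}\ge\frac{\|M_S\|^2}{\sum_{i\in S}\pi_i}\ge\lambda_0 .$$

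Let $c$ attain the maximum. The Lagrange condition is $\sum_ia_i^3x_i/\pi_i=\lambda c$, so $\lambda a_j=\sum_ih_{ij}a_i^3/\pi_i$. Another application of the Cauchy–Schwarz inequality gives $\lambda a_j^2\le\sum_ih_{ij}^2a_i^2/\pi_i$. Since $ph_{ij}a_i=c^T\xi_{ij}+\gamma_{ij}a_j/\pi_j$ for $i\ne j$,
$$p^2\lambda a_j^2\le2\sum_{i\ne j}\frac{(c^T\xi_{ij})^2}{\pi_i}+2a_j^2\sum_{i\ne j}\frac{\gamma_{ij}^2}{\pi_i\pi_j^2}+\frac{h_j^2a_j^2}{\pi_j}.\tag{6.9}$$

Put $\varepsilon=\lambda_0/15$, and let $j\notin A(\varepsilon)$. For $m\ge2$ we have $\rho/2\le\pi_j\le2\rho$, $h_j/\pi_j\le2\varepsilon$ and $\ell_j\le\varepsilon$. By Lemma 2, the first term on the right of (6.9) is at most $8|b_j-a_j^2|+8\varepsilon a_j^2$. By Lemma 1(ii), the second is at most $\{2/(m-1)+4\varepsilon\}a_j^2$. The third is at most $2\varepsilon a_j^2$. Hence
$$\Big(15p^2\varepsilon-14\varepsilon-\frac2{m-1}\Big)a_j^2\le8|b_j-a_j^2|,\qquad j\notin A(\varepsilon).$$
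The factor on the left tends to $\varepsilon$. Summing over $j$ and using (4.4), we get $\sum_{j\notin A(\varepsilon)}a_j^2\to0$. Thus $\|M_{A(\varepsilon)}\|\to1$.

For every $t<1$, Lemma 6(ii) now gives $S\subset A(\varepsilon)$ satisfying (6.3). Its size satisfies
$$\frac{\#S}d\le\frac1{t\varepsilon\rho d}=\frac1{t\varepsilon m(1-\rho)}.$$
So (6.8) gives $\exp\{-1/(t\varepsilon)\}\le\psi(t)$. This is false for $t$ close to 1.

*Case 2: $m$ is constant.* Since $k/n\le h\to0$, we have $d/n\to1$ and $\rho n\to m$. Fix $t$ close to 1, and let
$$A=A(t/m)=\{j:(N+1)h_j>t\}.$$
For $j\notin A$ we have $\ell_j\le-(1-t)/m$. By Lemma 2, $b_j-a_j^2\ge(1-t)a_j^2/m$ for these $j$ and every $c$. Hence (4.4) gives $\|I-M_A\|\to0$. By Lemma 6(ii) and (6.8), there are sets $S\subset A$ with
$$\operatorname{tr}M_S\le1/t,\qquad\limsup\,(n-\#S)/n\le\psi(t)^{1/m}.$$

Take $L$ from Lemma 6(i) with $\alpha=1/4$. It does not depend on $t$. Covering the observations by $S$, $A(L)$ and the rest, we find
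$$k=\sum h_j\le1/t+(\tfrac14+o(1))k+L\rho(n-\#S).$$
Thus $\frac34\limsup k\le1/t+Lm\psi(t)^{1/m}$. Letting $t\uparrow1$ shows that $k=1$ eventually.

Then $N+1=n$, $\sum h_j=1$, and $h_j>t/n$ on $S$. Therefore
$$\Lambda=\sum h_j\ell_j^+\le\frac nd\sum_{j=1}^n\Big(h_j-\frac1n\Big)_+=\frac nd\sum_{j=1}^n\Big(\frac1n-h_j\Big)_+\le\frac nd\Big(1-t+\frac{n-\#S}n\Big).$$
So $\limsup\Lambda\le1-t+\psi(t)^{1/m}$. For $t$ close to 1 this contradicts $\Lambda\ge2\delta$. □

## 7. Concluding remarks and further questions

Wu (1986, Section 11) asked how the subset size should be chosen. For consistent variance estimation of linear parameters under (E), Theorem 3 identifies the valid choices exactly. What matters is the retained fraction $r/n$ in comparison with the leverages. For a given sample, Theorem 1 turns the computable index $\Lambda$ into a guarantee on the bias.

Several questions remain.

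1. What is the exact order of $\Delta$ for a given design? It can be much smaller than $\Lambda$. In the balanced two-sample layout, symmetry and (2.3) give $\Delta=\binom{n/2-1}{m}\big/\{(1-\rho)\binom{n-1}{m}\}$. For fixed $r$ and $n\to\infty$, this gives $\Delta\to2^{1-r}$, whereas $\Lambda\to1/r$.

2. Our consistency statement concerns each deterministic sequence of linear parameters. For bounded $k$ this is the same as consistency in spectral norm. What is the exact condition for consistency in spectral norm when $k\to\infty$?

3. We have not treated nonlinear parameters or the jackknife histogram. Under what additional assumptions does condition (d) suffice for them?

## REFERENCES

AVRON, H. and BOUTSIDIS, C. (2013). Faster subset selection for matrices and applications. *SIAM J. Matrix Anal. Appl.* **34** 1464–1499.

BORCEA, J., BRÄNDÉN, P. and LIGGETT, T. M. (2009). Negative dependence and the geometry of polynomials. *J. Amer. Math. Soc.* **22** 521–567.

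CHESHER, A. and JEWITT, I. (1987). The bias of a heteroskedasticity consistent covariance matrix estimator. *Econometrica* **55** 1217–1222.

DEREZIŃSKI, M. and WARMUTH, M. K. (2018). Reverse iterative volume sampling for linear regression. *J. Mach. Learn. Res.* **19**. arXiv:1806.01969.

HÁJEK, J. (1960). Limiting distributions in simple random sampling from a finite population. *Publ. Math. Inst. Hungar. Acad. Sci.* **5** 361–374.

HINKLEY, D. V. (1977). Jackknifing in unbalanced situations. *Technometrics* **19** 285–292.

HORVITZ, D. G. and THOMPSON, D. J. (1952). A generalization of sampling without replacement from a finite universe. *J. Amer. Statist. Assoc.* **47** 663–685.

LI, C., JEGELKA, S. and SRA, S. (2017). Polynomial time algorithms for dual volume sampling. In *Advances in Neural Information Processing Systems* **30**. arXiv:1703.02674.

RHEE, K., BYUN, H. and SEO, J. (2026). Contact geometry and covariance deficits in volume-sampled least squares. arXiv:2608.26877.

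SHAO, J. (1988). On resampling methods for variance and bias estimation in linear models. *Ann. Statist.* **16** 986–1008.

SHAO, J. and WU, C. F. J. (1987). Heteroscedasticity-robustness of jackknife variance estimators in linear models. *Ann. Statist.* **15** 1563–1579.

WU, C. F. J. (1986). Jackknife, bootstrap and other resampling methods in regression analysis. *Ann. Statist.* **14** 1261–1295.
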